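\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate, hyperref}
\usepackage{algorithm, algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\argmin}[1]{\underset{#1}{\mathrm{argmin}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\title{On the Convergence Rate of the SINDy Algorithm\\ with Variable Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SINDy algorithm selects a sparse model by repeatedly deleting the least-squares coefficients that fall below a threshold $\lambda$ and refitting the rest. For a full-rank dictionary with $n$ columns and norm one, Zhang and Schaeffer proved that it decreases an $\ell^0$-penalized objective $F$ and reaches a fixed point within $n$ steps. We study how far this count can be lowered if the threshold may change between steps. Suppose that the condition number is at most $\kappa$, where $\kappa>1$. The original algorithm then ends within a factor $\kappa^2$ of $\min F$. For every integer $L\ge2$ and every $R$ with $\kappa^{2L-2}<R<\kappa^{2L}$, we prove that the worst-case number of thresholding steps needed to reach a fixed point within a factor $R$ of $\min F$ is $\Theta(n^{1/L})$. In particular, one well-timed change of threshold gives the factor $(1+\epsilon)\kappa^2$ in $O_\epsilon(\sqrt n)$ steps. The lower bound holds for all sequences of thresholds, even those chosen with full knowledge of the data, and it survives small noise. Finally, every deterministic sequence of thresholds that is fixed in advance and stays in a bounded range $[\lambda,C\lambda]$ needs $\Omega(n)$ steps in the worst case.
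\end{abstract}

\section{Introduction}
\label{sec: intro}

A common way to learn a differential equation $\dot u=f(u)$ from measurements is to expand $f$ in a large family of candidate functions and to look for an expansion with few terms. This leads to a linear system $Ax=b$, in which the columns of $A\in\R^{m\times n}$ hold the sampled candidates and $b$ holds the sampled derivative. The \textit{sparse identification of nonlinear dynamics} (SINDy) algorithm of Brunton, Proctor, and Kutz \cite{BPK} starts from $x^0=A^\dagger b$ and iterates:
\begin{subequations}\label{eq: sindy}
\begin{align}
S^k&=\{j: |x^k_j|\ge\lambda\},\\
x^{k+1}&=\argmin{\supp(x)\subseteq S^k}\|Ax-b\|_2 .
\end{align}
\end{subequations}
In \cite{ZS}, Zhang and Schaeffer analyzed this scheme for matrices of full column rank with $\|A\|_2=1$. They showed that it stops after at most $n$ steps, that it decreases
\begin{align}
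F(x):=\|Ax-b\|_2^2+\lambda^2\|x\|_0, \label{eq: F}
\end{align}
and that its fixed points are local minimizers of $F$ and include the global ones. They also gave an example in which one term is removed per step, so that their count is sharp.

Each step is a least-squares solve that has to wait for the previous one, and the only parameter available to shorten this sequence is the threshold. Varying it is already common. In \cite{MKBP}, models from many thresholds are compared by information criteria. In \cite{RBPK}, the threshold of a ridge version of the scheme is tuned adaptively. In \cite{BNC}, the smallest coefficient is removed at each step. We therefore ask: \emph{how many steps are needed to reach a good fixed point of Equation \eqref{eq: sindy}, if each step may use its own threshold?} Some requirement on quality is necessary, since a huge threshold reaches the fixed point $0$ at once.

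Later theory has mostly concerned which terms are selected. In \cite{GFBK}, a version with two thresholding passes is analyzed statistically. In \cite{CAKOB}, the first step is related to projection scores, and in \cite{WK}, the choice of threshold is related to the separation of the coefficients. Recovery guarantees for one-at-a-time removal are given in \cite{AG,EKT}. To our knowledge, the linear bound of \cite{ZS} is the best published worst-case bound for the question above, and no lower bound for variable thresholds has been published.

Several ideas used below have precedents in other fields. Anderson and Mayr \cite{AM} found a sharp transition for the analogous process of peeling low-degree vertices from a graph: the largest minimum degree of a subgraph can be approximated quickly in parallel within any factor above $2$, while factors below $2$ are P-complete. Running a process until its progress is slow, and then bounding the remaining work, is familiar from the $\sqrt n$ bound of Hopcroft and Karp \cite{HK}. Our main example has a Gram matrix with nonpositive off-diagonal entries, a class used for sparse regression in \cite{HHGCP}. Lemma \ref{lem: kernel} is a discrete form of the $\sqrt\epsilon$-law of radiative transfer \cite{FF}.

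\subsection{Contribution}

Let $A$ have norm one and condition number at most $\kappa$, where $\kappa>1$. An elementary argument shows that Equation \eqref{eq: sindy} ends within a factor $\kappa^2$ of $\min F$, and that this factor is attained. In Section \ref{sec: analysis}, we prove the following.
\begin{enumerate}[(i)]
\item For $L\ge2$ and $q>\kappa$, a scheme with the $L$ thresholds $q^{L-1}\lambda,\dots,q\lambda,\lambda$ reaches a fixed point in $O(n^{1/L})$ steps, and ends within a factor $q^{2L-2}$ of $\min F$ (Theorem \ref{thm: upper}).
\item For $L\ge1$ and $1<\rho<\kappa$, there is a problem on which \emph{every} sequence of thresholds needs $\Omega(n^{1/L})$ steps to reach a fixed point within a factor $\rho^{2L}$ of $\min F$ (Theorem \ref{thm: lower}). This is the main result.
\item For each fixed $C\ge1$, every deterministic sequence of thresholds in $[\lambda,C\lambda]$ that does not depend on the data needs $\Omega(n)$ steps on some problem (Theorem \ref{thm: fixed}).
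\end{enumerate}
Thus the optimal exponent is a staircase function of the required accuracy, with jumps at the even powers of $\kappa$. We do not determine it at the jumps. The lower bounds concern schemes that threshold and refit, and not arbitrary algorithms. In Section \ref{sec: application}, we realize the main example with noisy derivative data from a linear dynamical system.

\section{Convergence Analysis}
\label{sec: analysis}

We write $[n]:=\{1,\dots,n\}$ and $|S|$ for the size of a set. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Inequalities between vectors are entrywise. Fix $\kappa>1$. We call $A\in\R^{m\times n}$ \emph{admissible} if $\|A\|_2=1$ and $\|Ax\|_2\ge\|x\|_2/\kappa$ for all $x$. For $S\subseteq[n]$, let $x(S)$ be the minimizer of $\|Ax-b\|_2$ among vectors supported in $S$.

A \emph{run} with thresholds $\lambda_0,\lambda_1,\ldots>0$ consists of sets $S^k$, with $S^{-1}=[n]$, and iterates $x^k:=x(S^{k-1})$ such that:
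\begin{align}
\{j:|x^k_j|>\lambda_k\}\subseteq S^k\subseteq\{j:|x^k_j|\ge\lambda_k\},\quad k\ge0. \label{eq: run}
\end{align}
The indices in $S^{k-1}$ are \emph{active} at $x^k$. Step $k$ \emph{deletes} $S^{k-1}\setminus S^k$ and produces $x^{k+1}$. Ties may be broken arbitrarily, so any rule that deletes some number of the smallest coefficients is covered. Our upper bounds keep ties, as Equation \eqref{eq: sindy} does.

The term \emph{fixed point} always refers to Equation \eqref{eq: sindy} with the target threshold $\lambda$. Since $x^k=x(\supp(x^k))$, an iterate is a fixed point exactly when none of its entries has magnitude in $(0,\lambda)$.

We will use twice the standard bound $\|E\|_2^2\le\|E\|_1\|E\|_\infty$, whose right side is the product of the largest absolute column sum and the largest absolute row sum.

\subsection{Algorithmic Convergence}

In this subsection, $A$ is admissible. The upper estimate in the first lemma is the mechanism behind the descent theorem of \cite{ZS}.

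\begin{lemma}\label{lem: cost}
Let $D\subseteq S\subseteq[n]$, $y=x(S)$, and $y'=x(S\setminus D)$. Then:
\begin{align*}
\kappa^{-2}\|y_D\|_2^2\le\|Ay'-b\|_2^2-\|Ay-b\|_2^2\le\|y_D\|_2^2 .
\end{align*}
\end{lemma}

\begin{proof}
By the normal equations, every $z$ supported in $S$ satisfies:
\begin{align}
\|Az-b\|_2^2=\|Ay-b\|_2^2+\|A(z-y)\|_2^2. \label{eq: pythagoras}
\end{align}
For the lower estimate, take $z=y'$ and note that $(y'-y)_D=-y_D$. For the upper estimate, take $z=y-y_D$, whose residual is at least that of $y'$.
\end{proof}

\begin{proposition}\label{prop: accuracy}
If a run has $\lambda_0=\tau\ge\lambda$ and $\lambda_k\le\tau$ for all $k$, then:
\begin{align*}
F(x^k)\le\max\{\kappa^2,\tau^2/\lambda^2\}\,\min F\quad\text{for all }k\ge1.
\end{align*}
\end{proposition}

\begin{proof}
Let $\Phi_k:=\|Ax^k-b\|_2^2+\tau^2|S^{k-1}|$, so that $F(x^k)\le\Phi_k$. By Lemma \ref{lem: cost}, the sequence $\Phi_k$ is nonincreasing, and:
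\begin{align*}
\Phi_1\le\|Ax^0-b\|_2^2+\sum_{j}\min\{|x^0_j|^2,\tau^2\}.
\end{align*}
For any $z\in\R^n$, the last sum is at most
\begin{align*}
\|x^0-z\|_2^2+\tau^2\|z\|_0\le\kappa^2\|A(x^0-z)\|_2^2+\tau^2\|z\|_0 .
\end{align*}
Equation \eqref{eq: pythagoras} with $S=[n]$ now gives $\Phi_1\le\kappa^2\|Az-b\|_2^2+\tau^2\|z\|_0$.
\end{proof}

For the original algorithm the factor is $\kappa^2$, and it is attained. If $A={\rm diag}(1,1/\kappa)$ and $b=(0,\lambda/\kappa)^T$, then $x^0=(0,\lambda)^T$ is a fixed point and $F(x^0)=\kappa^2F(0)$.

The next lemma says that lowering the threshold by a factor larger than $\kappa$ limits all later deletions.

\begin{lemma}\label{lem: cascade}
Let $q>\kappa$ and $\theta:=q^2/(q^2-\kappa^2)$. Suppose that exactly $N$ active entries of $x^k$ have magnitude less than $q\tau$, and that $\lambda_l\le\tau$ for all $l\ge k$. Then the steps $k,k+1,\dots$ delete at most $\theta N$ indices in total.
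\end{lemma}

\begin{proof}
Let $D$ be the set deleted by the steps $k,\dots,l-1$. Apply the lower estimate of Lemma \ref{lem: cost} to $D$ as a whole, and the upper estimate to each step separately:
\begin{align*}
\kappa^{-2}(|D|-N)q^2\tau^2\le\kappa^{-2}\|x^k_D\|_2^2\le\|Ax^l-b\|_2^2-\|Ax^k-b\|_2^2\le\tau^2|D|.
\end{align*}
Rearranging gives $|D|\le\theta N$.
\end{proof}

This suggests keeping a high threshold while it deletes many terms per step, and lowering it as soon as it would delete few. Algorithm \ref{alg: staged} does so.

\begin{algorithm}[t!]
\caption{SINDy with $L$ thresholds}
\label{alg: staged}
\begin{algorithmic}[1]
\Require admissible $A$; $b$; $\lambda>0$; $q>\kappa$; an integer $L\ge2$.
\State Set $\theta=q^2/(q^2-\kappa^2)$ and $M=(\theta^{L-1}n)^{1/L}$;
\State Starting from $x^0=A^\dagger b$, take one step with threshold $q^{L-1}\lambda$;
\For{$i=L-1,L-2,\dots,0$}
\While{at least $(M/\theta)^i$ active entries have magnitude less than $q^i\lambda$}
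\State take one step with threshold $q^i\lambda$;
\EndWhile
\EndFor
\State \Return the current iterate.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm: upper}
Algorithm \ref{alg: staged} takes at most $1+L(\theta^{L-1}n)^{1/L}$ steps. It returns a fixed point $x$ with $F(x)\le q^{2L-2}\min F$.
\end{theorem}

\begin{proof}
Call the loop with index $i$ \emph{stage $i$}. Each of its steps deletes at least $(M/\theta)^i$ indices. Hence stage $L-1$ has at most $n(\theta/M)^{L-1}=M$ steps. When a stage $i<L-1$ begins, fewer than $(M/\theta)^{i+1}$ active entries have magnitude less than $q^{i+1}\lambda$. By Lemma \ref{lem: cascade}, the stage deletes at most $\theta(M/\theta)^{i+1}=M(M/\theta)^i$ indices, so it also has at most $M$ steps. Stage $0$ ends only when no active entry has magnitude less than $\lambda$. The bound on $F$ follows from Proposition \ref{prop: accuracy}.
\end{proof}

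Taking $L=2$ and $q^2=(1+\epsilon)\kappa^2$ gives the following.

\begin{corollary}
For every $\epsilon>0$, two thresholds suffice to reach a fixed point within a factor $(1+\epsilon)\kappa^2$ of $\min F$ in at most $1+2\sqrt{(1+1/\epsilon)n}$ steps.
\end{corollary}

\begin{remark}\label{rem: random}
The switching times can also be drawn at random, without looking at the data. Omit line 2, let the lengths of the stages $L-1,\dots,1$ be independent and uniform on $\{1,\dots,\lceil M\rceil\}$, and then use the threshold $\lambda$. Let $N_i$ be the number of indices that one more step of stage $i$ would have deleted. Given the earlier stages, the sum of $N_i$ over the possible lengths of stage $i$ is at most $n$ if $i=L-1$, and at most $\theta N_{i+1}$ otherwise, by Lemma \ref{lem: cascade}. Thus $\E[\theta N_1]\le\theta^{L-1}n/M^{L-1}=M$. The last stage needs at most $\theta N_1$ steps. A fixed point is therefore reached in at most $L\lceil M\rceil$ expected steps, with the same bound on $F$.
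\end{remark}

\begin{remark}
These bounds carry over to the ridge scheme of \cite{RBPK} with a fixed penalty $\gamma\|x\|_2^2$, started from the ridge solution. As in \cite{ZS}, append the rows $\sqrt\gamma I$ to $A$ and zeros to $b$, normalize, and let $F$ be the objective of the augmented system. One may take $\kappa^2=1+\|A\|_2^2/\gamma$, with no rank assumption on $A$.
\end{remark}

\subsection{Examples and Sharpness}

We now construct problems that are slow for all thresholds at once. The basic piece is a chain of blocks of columns. Coefficients in the interior of the chain are almost $\kappa$ times larger than those at its ends, and this remains true as the ends are deleted. A threshold below the interior value can therefore remove only a bounded number of blocks per step.

A larger threshold could remove the whole chain. To make that useless, we attach a copy of the chain to every block of a second chain, whose coefficients are larger by almost a factor $\kappa$. A block keeps the coefficients of its copy large for as long as it is present. Any threshold that can wipe out an exposed copy also deletes a block of the second chain, and so exposes a new copy. The construction is repeated until there are $L$ levels.

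The first lemma provides the interaction between blocks.

\begin{lemma}\label{lem: kernel}
Let $1<\mu<\kappa$. There are $g\in(\kappa^{-2},1)$, $s\in(0,1)$, and positive numbers $\pi_t=\pi_{-t}$, $t\in\Z$, with sum $1-g$, such that every matrix $(\pi_{t-u})_{t,u\in[T]}$ has its eigenvalues in $[0,1-g]$, and such that $v_t:=1-(1-1/\mu)s^{t-1}$ satisfies:
\begin{align}
v_t=g+\sum_{u\ge1}\pi_{t-u}v_u,\quad t\ge1. \label{eq: halfline}
\end{align}
\end{lemma}

\begin{proof}
Set $r:=1-\mu(1-s)$ and $g:=r/(s\mu^2)$. For $s$ close to $1$, we have $0<r<s$ and $\kappa^{-2}<g<1$. Define:
\begin{align*}
\pi_t:=(1-g)\,\frac{1-r}{1+r}\,r^{|t|}.
\end{align*}
These numbers sum to $1-g$. They are the Fourier coefficients of a positive multiple of the Poisson kernel, which gives the claim on the eigenvalues. Since $g(1-r)^2=r(1-s)^2/s$, we have $(1-g)(1-r)^2=(1-rs)(1-r/s)$, and hence:
\begin{align*}
\sum_{t\in\Z}\pi_ts^t=\frac{(1-g)(1-r)^2}{(1-rs)(1-r/s)}=1.
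\end{align*}
If the formula for $v_u$ is used for all $u\in\Z$, it follows that $v_t=g+\sum_{u\in\Z}\pi_{t-u}v_u$. For $t\ge1$, the terms with $u\le0$ add up to a multiple of
\begin{align*}
\sum_{u\le0}r^{-u}v_u=\frac1{1-r}-\frac{1-1/\mu}{s-r},
\end{align*}
which vanishes because $1-1/\mu=(s-r)/(1-r)$.
\end{proof}

\paragraph{Constants.} Given $1<\rho<\kappa$, fix $\beta$ and $\mu$ with $\rho<\beta<\mu<\kappa$, and set $\omega:=\sqrt{\mu/\beta}>1$. Take $g,s,\pi,v$ from Lemma \ref{lem: kernel}. Choose $\eta\in(0,g/2]$ so small that:
\begin{align}
(1+\eta)\Big(1+\frac{4\eta}{g}\Big)<\omega,\quad (1-\eta)^2\omega>1,\quad \frac{1+\eta}{g-\eta}\le\kappa^2,\quad (1-\eta)^6\beta^2>\rho^2. \label{eq: eta}
\end{align}
Set $a:=1/(\eta g)$. Choose integers $w\ge1$ and $\Lambda\ge3$ so large that:
\begin{align}
2s^w\le\eta,\qquad \frac1{\Lambda-1}+2a\sum_{d\ge1}\Big(\frac2\Lambda\Big)^{d/2}\le\eta,\qquad \frac{2a(1+a)}{g\Lambda}\le\eta. \label{eq: Lambda}
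\end{align}
All of these constants depend only on $\rho$ and $\kappa$.

\paragraph{Construction.} Fix an integer $K\ge0$ and let $T:=2wK+1$. We define \emph{system $i$} recursively. It consists of a set of $n_i$ indices, each with a \emph{level} in $[i]$, and a symmetric nonnegative matrix $P_i$ with zero diagonal. System $0$ is empty. System $i$ consists of:
\begin{itemize}
\item blocks $V_1,\dots,V_T$, each made of $B_i:=\Lambda(n_{i-1}+1)$ new indices of level $i$;
\item disjoint copies $W_0,W_1,\dots,W_T$ of system $i-1$, which keep their levels and their matrix entries.
\end{itemize}
For $t\in[T]$ and $j\in V_t$, the new entries are:
\begin{align*}
(P_i)_{jj'}=(P_i)_{j'j}:=
\begin{cases}
\pi_{t-u}/B_i & \text{if }j'\in V_u,\ u\ne t,\\
\pi_0/(B_i-1) & \text{if }j'\in V_t,\ j'\ne j,\\
a/B_i & \text{if }j'\in W_t.
\end{cases}
\end{align*}
All other entries are zero. In particular, $W_0$ is attached to nothing. Since $n_i=TB_i+(T+1)n_{i-1}$, we have $n_i+1\le2\Lambda T(n_{i-1}+1)$, and so:
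\begin{align}
n_i\le(2\Lambda T)^i. \label{eq: size}
\end{align}
Let $G_i:=I-P_i$, and let $p$ be the vector equal to $g\omega\beta^\ell$ at every index of level $\ell$. Up to a common factor, $G_i$ and $p$ will play the roles of $A^TA$ and $A^Tb$. By the normal equations, these two objects determine the runs.

\begin{lemma}\label{lem: spectrum}
For every $i\ge1$, the eigenvalues of $G_i$ lie in $[g-\eta,1+\eta]$.
\end{lemma}

\begin{proof}
Write $P_i=P'+\sum_{d\ge1}(E_d+E_d^T)$. Here $P'$ holds the entries between indices of equal level, and $E_d$ holds those whose column level exceeds their row level by $d$.

The matrix $P'$ is a direct sum over chains of $T$ blocks. Consider a chain of level $\ell$. On vectors that are constant on each block, $P'$ acts as $(\pi_{t-u})$. On vectors with sum zero on each block, it acts as $-\pi_0/(B_\ell-1)$. Thus its eigenvalues lie in $[-1/(\Lambda-1),1-g]$.

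In any system, the copies $W_t$ hold a fraction at most $(T+1)/(T\Lambda)\le2/\Lambda$ of the indices. Hence the number of indices of level $\ell-d$ in system $\ell-1$ is at most $(2/\Lambda)^{d-1}n_{\ell-1}\le(2/\Lambda)^dB_\ell$. The column sums of $E_d$ are therefore at most $a(2/\Lambda)^d$. An index is attached to at most one block of each higher level, so the row sums of $E_d$ are at most $a$. Thus $\|E_d\|_2\le a(2/\Lambda)^{d/2}$, and Equation \eqref{eq: Lambda} finishes the proof.
\end{proof}

From now on, let $\tilde p$ be any vector with $(1-\eta)p\le\tilde p\le(1+\eta)p$. Given an active set $S$, call a block $V_t$ of system $i$ \emph{present} if $|V_t\cap S|\ge\eta B_i$.

\begin{lemma}\label{lem: values}
Let $S$ be any set of indices of system $i\ge1$, and let $x=x(S)$ for the pair $(G_i,\tilde p)$. Then $x_j>0$ for all $j\in S$, and:
\begin{enumerate}[(i)]
\item if $V_t$ is present, then $x_j>\beta^i$ for all $j\in W_t\cap S$;
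\item if $V_t\subseteq S$ for $t_0\le t\le t_1$, then $x_j>\beta^i$ for all $j\in V_t$ with $t_0+w\le t\le t_1-w$;
\item if $V_{t_0}$ is the first present block, then $x_j<\beta^{i-1}$ for all $j\in V_{t_0}\cap S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be the corresponding vector for the pair $(G_i,p)$. It vanishes outside $S$, and:
\begin{align}
\xi_j=p_j+\sum_{j'\in S}(P_i)_{jj'}\xi_{j'},\quad j\in S. \label{eq: normal}
\end{align}
By Lemma \ref{lem: spectrum}, $\|P_i\|_2<1$. By the Neumann series, every principal submatrix of $G_i$ has an entrywise nonnegative inverse. Therefore $\xi\ge p$ on $S$, and:
\begin{align}
(1-\eta)\xi\le x\le(1+\eta)\xi. \label{eq: sandwich}
\end{align}
This proves positivity. Put $h:=\omega\beta^i$, so that $p=gh$ on the blocks $V_t$ and $p\le gh$ everywhere.

We will use the following comparison principle. Let $\Pi$ be the matrix $(\pi_{t-u})$ on a finite interval. If $y\le z+\Pi y$ and $y'\ge z+\Pi y'$, then $y\le y'$, because $(I-\Pi)^{-1}$ is entrywise nonnegative.

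(i) Keeping only the terms from $V_t$ in Equation \eqref{eq: normal} gives $\xi_j\ge(a/B_i)(\eta B_i)gh=h$. By Equations \eqref{eq: sandwich} and \eqref{eq: eta}, $x_j\ge(1-\eta)\omega\beta^i>\beta^i$.

(ii) Let $y_t:=\min_{j\in V_t}\xi_j$. By Equation \eqref{eq: normal},
\begin{align*}
y_t\ge gh+\sum_{u=t_0}^{t_1}\pi_{t-u}y_u,\quad t_0\le t\le t_1.
\end{align*}
Extend $v$ by zero to $t\le0$, and set $\phi_t:=v_{t-t_0+1}+v_{t_1-t+1}-1$. Equation \eqref{eq: halfline} and $\sum_t\pi_t=1-g$ give $\phi_t=g+\sum_{u\in\Z}\pi_{t-u}\phi_u$ for $t_0\le t\le t_1$. Outside this interval, $\phi_u\le0$. By comparison, $y\ge h\phi$ on the interval. For $t_0+w\le t\le t_1-w$, we have $\phi_t\ge1-2s^w\ge1-\eta$. Thus $x_j\ge(1-\eta)^2\omega\beta^i>\beta^i$ on $V_t$.

(iii) Now let $y_t:=\max_{j\in V_t}\xi_j$ and $Z:=\max_ty_t$. Since some block is present, $Z\ge gh$. We first bound the influence of $W_t$ on $V_t$. On $W_t\cap S$, the vector $\xi$ solves a linear system whose matrix is a principal submatrix of $G_{i-1}$ and whose right side has entries in $[0,gh+aZ]$. The inverse of that matrix has norm at most $1/(g-\eta)\le2/g$. By the Cauchy--Schwarz inequality and Equation \eqref{eq: Lambda},
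\begin{align*}
\frac a{B_i}\sum_{j\in W_t}\xi_j\le\frac a{B_i}\cdot\frac2g\,n_{i-1}(1+a)Z\le\eta Z.
\end{align*}
Equation \eqref{eq: normal} now gives $Z\le gh+(1-g)Z+\eta Z$, so $Z\le2h$. The blocks before $V_{t_0}$ are not present, so together they contribute at most $\eta Z$ to the equation of any index in $V_t$ with $t\ge t_0$. Therefore:
\begin{align*}
y_t\le(g+4\eta)h+\sum_{u=t_0}^T\pi_{t-u}y_u,\quad t_0\le t\le T.
\end{align*}
By Equation \eqref{eq: halfline}, the sequence $(1+4\eta/g)\,h\,v_{t-t_0+1}$ satisfies the reverse inequality. Since $v_1=1/\mu$ and $h/\mu=\beta^{i-1}/\omega$, comparison gives $y_{t_0}\le(1+4\eta/g)\beta^{i-1}/\omega$. Equations \eqref{eq: sandwich} and \eqref{eq: eta} complete the proof.
\end{proof}

\begin{proposition}\label{prop: persistence}
Let $i\ge1$ and $0\le k\le K$. In every run for $(G_i,\tilde p)$ with $\lambda_0,\dots,\lambda_{k-1}\le\beta^i$, the iterate $x^k$ has an entry in $(0,1)$.
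\end{proposition}

\begin{proof}
By Lemma \ref{lem: values}(ii) and induction on $l\le k$, the blocks $V_t$ with $1+lw\le t\le T-lw$ are entirely active at $x^l$. Since $T=2wK+1$, some block is present at each of $x^0,\dots,x^k$. If $i=1$, the claim follows from Lemma \ref{lem: values}(iii).

Let $i\ge2$, and assume the claim for $i-1$. If none of $\lambda_0,\dots,\lambda_{k-1}$ exceeds $\beta^{i-1}$, apply it to the restriction of the run to the unattached copy $W_0$.

Otherwise, let $l<k$ be the last step with $\lambda_l>\beta^{i-1}$, and let $V_t$ be the first present block at $x^l$. This block was also present at all earlier iterates. By Lemma \ref{lem: values}(i), the steps $0,\dots,l$ delete no index of $W_t$. By Lemma \ref{lem: values}(iii), step $l$ deletes all that remains of $V_t$. Hence at $x^{l+1}$ the copy $W_t$ is entirely active, and no nonzero matrix entry joins it to another active index. From then on, the restriction of the run to $W_t$ is a run of system $i-1$ from its full index set. Its first $k-l-1$ thresholds are at most $\beta^{i-1}$. By the induction hypothesis, $x^k$ has an entry in $(0,1)$ on $W_t$.
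\end{proof}

\begin{theorem}\label{thm: lower}
For $1<\rho<\kappa$, there is a constant $c=c(\rho,\kappa)>0$ with the following property. For all integers $n,L\ge1$ and all $\lambda>0$, there are an admissible $A\in\R^{n\times n}$, with columns of equal length, and $b\in\R^n$ such that the following holds whenever $\|A^Te\|_\infty\le c\lambda$. If, in any run for the data $(A,b+e)$, the iterate $x^k$ is a fixed point and $k\le cn^{1/L}-1$, then:
\begin{align*}
\max_{l<k}\lambda_l>\rho^L\lambda\qquad\text{and}\qquad F(x^k)>\rho^{2L}\min F,
\end{align*}
where $F$ is the objective for $(A,b+e)$.
\end{theorem}

\begin{proof}
By scaling, assume that $\lambda=1$. Let $c:=\min\{\eta/(4\Lambda w),\,\eta g/2\}$ and $K:=\lfloor cn^{1/L}\rfloor-1$. If $K<0$, there is nothing to prove. Otherwise $T\le2wcn^{1/L}$, and Equation \eqref{eq: size} gives $n_L\le\eta n$.

Add $n-n_L$ \emph{extra} indices to system $L$. Set $G:=G_L\oplus I$, and extend $p$ by the value $\beta^L/(1+\eta)$, which exceeds $1$ by the last inequality in Equation \eqref{eq: eta}. Define:
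\begin{align*}
A:=\|G\|_2^{-1/2}\,G^{1/2},\qquad b:=AG^{-1}p.
\end{align*}
By Lemma \ref{lem: spectrum} and Equation \eqref{eq: eta}, $A$ is admissible. Its columns have equal length because $G$ has unit diagonal. The runs for $(A,b+e)$ are those for the pair $(G,\tilde p)$, where $\tilde p:=p+\|G\|_2A^Te$. Since $\|G\|_2\le2$ and $p_j\ge g$, we have $|\tilde p_j-p_j|\le2c\le\eta p_j$ for all $j$.

Suppose that $x^k$ is a fixed point with $k\le K$. By Proposition \ref{prop: persistence}, some step $l<k$ has $\lambda_l>\beta^L>\rho^L$. While it is active, an extra index $j$ has the coefficient $\tilde p_j\in[(1-\eta)^2\beta^L,\beta^L]$. Hence no extra index survives step $l$. There are at least $(1-\eta)n$ of them. Since $Ax^0=b+e$ and $\|G\|_2\le1+\eta$,
\begin{align*}
F(x^k)\ge\frac{(x^k-x^0)^TG(x^k-x^0)}{\|G\|_2}\ge(1-\eta)^6\beta^{2L}n>\rho^{2L}n.
\end{align*}
On the other hand, $\min F\le F(x^0)\le n$.
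\end{proof}

\subsection{Thresholds Fixed in Advance}

Algorithm \ref{alg: staged} chooses its switching times from the iterates, and Remark \ref{rem: random} chooses them at random. For thresholds in a bounded range $[\lambda,C\lambda]$, one of the two is necessary.

\begin{theorem}\label{thm: fixed}
For $\kappa>1$ and $C\ge1$, there is a constant $c=c(\kappa,C)>0$ with the following property. For every sequence $\lambda_0,\lambda_1,\dots$ in $[\lambda,C\lambda]$ and every $n$, there are an admissible $A\in\R^{n\times n}$ and $b\in\R^n$ such that, in the run with these thresholds, no $x^k$ with $k\le cn-1$ is a fixed point.
\end{theorem}

\begin{proof}
Assume that $\lambda=1$. Choose $\Gamma\ge1$ with $2\sqrt{C/\Gamma}\le(\kappa-1)/(\kappa+1)$. Let $1/c:=1+\Gamma(C+2)e^{\Gamma C}$ and $K:=\lfloor cn\rfloor-1$. We may assume that $K\ge0$. For $0\le l<k\le K$, define:
\begin{align*}
\Delta_{kl}:=\max\{\lambda_l,\dots,\lambda_k\}-\max\{\lambda_{l+1},\dots,\lambda_k\}\ge0.
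\end{align*}
Define group sizes, in the order $l=K,K-1,\dots,0$, by:
\begin{align*}
d_l:=\Big\lceil\Gamma\Big(C+1+\sum_{k=l+1}^Kd_k\Delta_{kl}\Big)\Big\rceil.
\end{align*}

We first bound their sum. Let $\psi_l:=e^{\Gamma(C-\lambda_l)}$. For fixed $k$, the nonempty intervals $(\lambda_l-\Delta_{kl},\lambda_l)$ with $l<k$ are disjoint and lie in $(\lambda_k,C)$. Therefore:
\begin{align*}
\Gamma\sum_{l<k}\Delta_{kl}\psi_l\le\int_{\lambda_k}^C\Gamma e^{\Gamma(C-u)}\,du=\psi_k-1.
\end{align*}
Multiplying the definition of $d_l$ by $\psi_l$ and summing yields:
\begin{align*}
\sum_l\psi_ld_l\le\Gamma(C+2)\sum_l\psi_l+\sum_kd_k(\psi_k-1).
\end{align*}
Hence $\sum_kd_k\le\Gamma(C+2)e^{\Gamma C}(K+1)$, and so $\sum_k(d_k+1)\le n$.

Let group $k$ consist of a set $U_k$ of $d_k$ indices and one further index $j_k$, with all groups disjoint in $[n]$. Put $\epsilon:=1/(2\max_ld_l)\le1/2$. Let $b$ equal $\lambda_k-\epsilon$ on $U_k$, $1/2$ at $j_k$, and $0$ outside the groups. Define a matrix $E$ whose only nonzero columns are those with $j'\in U_l$ for some $l$, by:
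\begin{align*}
E_{jj'}:=\frac1{d_l(\lambda_l-\epsilon)}\times
\begin{cases}
\Delta_{l+1,l}+2\epsilon & \text{if }j\in U_{l+1},\\
\Delta_{kl} & \text{if }j\in U_k,\ k\ge l+2,\\
C & \text{if }j=j_{l+1},\\
0 & \text{otherwise.}
\end{cases}
\end{align*}
Since $\lambda_l-\epsilon\ge1/2$ and $\sum_l\Delta_{kl}\le C-1$, the row sums of $E$ are at most $2C$. By the choice of $d_l$, the column sums are at most $2/\Gamma$. Thus $\|E\|_2\le(\kappa-1)/(\kappa+1)$, and $A:=(I+E)^{-1}$ has condition number at most $\kappa$. Multiplying $A$ and $b$ by a common factor makes $A$ admissible without changing the runs.

Indices outside the groups have coefficient zero and affect nothing else. Let $S$ be the union of the groups $l,\dots,K$. The matrix $I+E$ maps the vectors supported in $S$ onto themselves, so $x(S)=(I+E)b_S$. On group $l$, this vector takes the values $\lambda_l-\epsilon$ and $1/2$, both less than $\lambda_l$. On a group $k>l$, it takes the values $\max\{\lambda_l,\dots,\lambda_k\}+\epsilon$ and $C+1/2$, both greater than $\lambda_l$. By induction, step $l$ deletes group $l$ and keeps the later groups. For every $l\le K$, the iterate $x^l$ has an entry equal to $1/2$, so it is not a fixed point.
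\end{proof}

The next theorem collects the matching bounds. Let $K_{\rm acc}(n,R)$ be the least $K$ such that every admissible problem with $n$ columns has a run that reaches, within $K$ steps, a fixed point $x$ with $F(x)\le R\min F$. Let $K_{\rm cap}(n,C)$ be the least $K$ such that every such problem has a run that reaches a fixed point within $K$ steps, using thresholds at most $C\lambda$.

\begin{theorem}\label{thm: summary}
Fix $\kappa>1$ and an integer $L\ge2$. As $n\to\infty$, with $R$ and $C$ fixed:
\begin{enumerate}[(i)]
\item if $\kappa^{2L-2}<R<\kappa^{2L}$, then $K_{\rm acc}(n,R)=\Theta(n^{1/L})$;
\item if $\kappa^{L-1}<C<\kappa^{L}$, then $K_{\rm cap}(n,C)=\Theta(n^{1/L})$;
\item if $1\le C<\kappa$, then $K_{\rm cap}(n,C)=\Theta(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Theorem \ref{thm: upper} with $q=R^{1/(2L-2)}$ and Theorem \ref{thm: lower} with $\rho=R^{1/(2L)}$. For (ii), do the same with $R=C^2$. For (iii), the upper bound is the $n$-step bound of \cite{ZS}, and the lower bound is Theorem \ref{thm: lower} with one level and any $\rho\in(C,\kappa)$.
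\end{proof}

\section{Application: Identification of a Linear System}
\label{sec: application}

The problems in Theorem \ref{thm: lower} can arise from trajectory data. Let $n$ be even, and take $A$, $b$, and $c$ from that theorem. Define:
\begin{align*}
\varphi(t):=\big(\cos t,\ \sin t,\ \dots,\ \cos(nt/2),\ \sin(nt/2)\big)^T.
\end{align*}
Then $\dot\varphi=\Omega\varphi$ for a constant matrix $\Omega$. The state $u:=A^T\varphi$ and one further variable $u_0$ solve the linear system:
\begin{align*}
\dot u=A^T\Omega A^{-T}u,\qquad \dot u_0=\langle A^{-1}b,u\rangle .
\end{align*}
Suppose that we observe $u$ exactly at the times $t_i=2\pi i/m$, $i\in[m]$, where $m>n$, and that we observe $\dot u_0$ with independent $\mathcal N(0,\sigma^2)$ errors. We regress $\dot u_0$ on the dictionary $u_1,\dots,u_n$.

\begin{corollary}
With probability at least $1-2n\exp(-c^2\lambda^2m/(4\sigma^2))$, every run for this regression with thresholds at most $\rho^L\lambda$ needs more than $cn^{1/L}-1$ steps to reach a fixed point.
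\end{corollary}

\begin{proof}
Let $Q$ be the matrix with rows $\varphi(t_i)^T$, so that $Q^TQ=(m/2)I$. The dictionary matrix is $QA$, and the data vector is $Qb+\nu$, where $\nu$ is the noise. With $e:=(2/m)Q^T\nu$, the quantity $\|QAx-Qb-\nu\|_2^2$ differs from $(m/2)\|Ax-b-e\|_2^2$ by a constant. Thus the runs are those for $(A,b+e)$. Each entry of $A^Te$ is a centered Gaussian with variance at most $2\sigma^2/m$. A union bound gives $\|A^Te\|_\infty\le c\lambda$ with the stated probability, and Theorem \ref{thm: lower} applies.
\end{proof}

In this example, collecting more data does not remove the slow convergence.

\section{Discussion}
\label{sec: discussion}

The $n$-step bound of \cite{ZS} can be improved by varying the threshold, and the condition number decides by how much. If the thresholds stay below $C\lambda$ with $C<\kappa$, no choice of them improves the worst-case order. For $\kappa<C<\kappa^2$ the order is $\sqrt n$, and each further factor $\kappa$ lowers the exponent from $1/L$ to $1/(L+1)$. For a well-conditioned dictionary this is a large gain at a small cost in the guaranteed accuracy. For an ill-conditioned one, as polynomial dictionaries often are, the lower bound is the more relevant statement: a sublinear guarantee with moderate thresholds must use more than the condition number.

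Two questions remain open. At the critical values $C=\kappa^L$, our results only place $K_{\rm cap}$ between the orders $n^{1/(L+1)}$ and $n^{1/L}$, and the same holds for $K_{\rm acc}$ at $R=\kappa^{2L}$. Also, the lower bound uses the fact that a step deletes the smallest coefficients and never restores a term. We do not know whether a rule without these restrictions can reach an equally good fixed point with fewer least-squares solves.

\begin{thebibliography}{99}

\bibitem{AG} S. Ament and C. Gomes. On the optimality of backward regression: sparse recovery and subset selection. arXiv:2106.03235, 2021.

\bibitem{AM} R. Anderson and E. W. Mayr. A P-complete problem and approximations to it. Technical report, Department of Computer Science, Stanford University, 1984.

\bibitem{BNC} L. Boninsegna, F. N\"uske, and C. Clementi. Sparse learning of stochastic dynamical equations. \emph{J. Chem. Phys.}, 148:241723, 2018.

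\bibitem{BPK} S. L. Brunton, J. L. Proctor, and J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. \emph{Proc. Natl. Acad. Sci. USA}, 113:3932--3937, 2016.

\bibitem{CAKOB} H. Cho, F. V. G. Amaral, A. A. Klishin, C. M. Oishi, and S. L. Brunton. From STLS to projection-based dictionary selection in sparse regression for system identification. arXiv:2512.14404, 2025.

\bibitem{EKT} B. Elesedy, V. Kanade, and Y. W. Teh. Lottery tickets in linear models: an analysis of iterative magnitude pruning. arXiv:2007.08243, 2020.

\bibitem{FF} U. Frisch and H. Frisch. Non-LTE transfer: $\sqrt\epsilon$ revisited. \emph{Mon. Not. R. Astron. Soc.}, 173:167--182, 1975.

\bibitem{GFBK} L. M. Gao, U. Fasel, S. L. Brunton, and J. N. Kutz. Convergence of uncertainty estimates in ensemble and Bayesian sparse model discovery. arXiv:2301.12649, 2023.

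\bibitem{HHGCP} Z. He, S. Han, A. G\'omez, Y. Cui, and J.-S. Pang. Comparing solution paths of sparse quadratic minimization with a Stieltjes matrix. Optimization Online, 2021.

\bibitem{HK} J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. \emph{SIAM J. Comput.}, 2:225--231, 1973.

\bibitem{MKBP} N. M. Mangan, J. N. Kutz, S. L. Brunton, and J. L. Proctor. Model selection for dynamical systems via sparse regression and information criteria. \emph{Proc. R. Soc. A}, 473:20170009, 2017.

\bibitem{RBPK} S. H. Rudy, S. L. Brunton, J. L. Proctor, and J. N. Kutz. Data-driven discovery of partial differential equations. \emph{Sci. Adv.}, 3:e1602614, 2017.

\bibitem{WK} M. Wendels and J. N. Kutz. Data-driven discovery of sparse governing equations with parameterized operators. arXiv:2611.28556, 2026.

\bibitem{ZS} L. Zhang and H. Schaeffer. On the convergence of the SINDy algorithm. \emph{Multiscale Model. Simul.}, 17:948--972, 2019. arXiv:1805.06445.

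\end{thebibliography}

\end{document}
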